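# Projection density estimators and the existence of local time for strongly mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stationary process in continuous time, let $\sigma_j^2$ be the asymptotic variance of the $j$-th empirical Fourier coefficient of the marginal density. Assuming that the strong mixing function is integrable, we show that $\sum\sigma_j^2<\infty$ forces the existence of a square-integrable local time. This sum is the exact asymptotic risk of the local time estimator, and its finiteness is necessary and sufficient for a Gaussian limit in $L^2$. Hence, without local time, no data-driven projection estimator reaches the rate $1/T$ at any density with an infinite expansion. The mixing condition cannot be weakened. The method also gives a necessary and sufficient condition for the central limit theorem for nonnegative sequences with summable mixing coefficients, and it extends the invariance principle of Doukhan, Massart and Rio.

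*MSC:* 62G07, 62M, 60F05, 60J55

*Keywords:* Density estimation, local time, strong mixing, central limit theorem, continuous time processes

## 1 Introduction

We study the link between two ways of estimating a density at the rate $1/T$ from a path $(X_t,\ 0\le t\le T)$. The data-driven projection estimator of Bosq and Blanke (2004) reaches this rate at densities with a finite expansion. Its asymptotic risk is $(\sigma_0^2+\dots+\sigma_K^2)/T$, and nothing is required of the sample paths. The local time estimator $f_{T,0}$ needs no finite expansion, but it exists only for special processes.

Bosq and Blanke compare the two by assuming that local time exists and that its covariance series converges. Fatou's lemma then gives
$$\liminf_{T\to\infty}T\,\mathrm E\|f_{T,0}-f\|^2\ \ge\ \sum_{j\ge0}\sigma_j^2 .\tag{1.1}$$

We ask whether (1.1) can be reversed. Is it always an equality? If its right side is finite, must local time exist? The difficulty is that local time is a property of short pieces of the path, whereas the $\sigma_j^2$ are long-run quantities in which short-run fluctuations may cancel. We show that both answers are affirmative when the mixing function is integrable, and that both fail at every slower rate.

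Notation is fixed in Section 2. Section 3 gives a variance inequality and a central limit theorem for mixing sequences. The two questions are answered in Section 4, and Section 5 draws the consequences for projection and kernel estimators. All proofs are in Section 6.

## 2 Notation and assumptions

Let $(E,\mathcal B,\mu)$ be a $\sigma$-finite measure space, with $\mathcal B$ countably generated and $L^2(\mu)$ of infinite dimension. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu)$. For a stationary process $Y$, in discrete or continuous time, put
$$\alpha_Y(u)=\sup\big\{|P(F\cap F')-P(F)P(F')|:\ F\in\sigma(Y_t,\,t\le0),\ F'\in\sigma(Y_t,\,t\ge u)\big\}.$$

Our main assumption, denoted $H$, has three parts.

- **(S)** $X=(X_t,\ t\in\mathbb R)$ is a measurable, strictly stationary, $E$-valued process, and $X_0$ has a density $f\in L^2(\mu)$.
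- **(B)** $(e_j,\ j\ge0)$ is an orthonormal basis of bounded functions. The indicator of any set of finite measure is the $L^2$-limit of a uniformly bounded sequence of finite linear combinations of the $e_j$.
- **(M)** $\int_0^\infty\alpha_X(u)\,du<\infty$.

Condition (B) holds for the trigonometric and Hermite systems in any dimension, since test functions have uniformly convergent expansions. It also holds for $(\mathbf 1_{\{j\}})$ on $\mathbb N$. We do not assume that $(X_0,X_u)$ has a density.

Write $f=\sum a_je_j$, $\mu_T(\varphi)=T^{-1}\int_0^T\varphi(X_t)\,dt$ and $\hat a_{jT}=\mu_T(e_j)$. A *projection estimator* is
$$\hat f_T=\sum_{j=0}^{\hat k_T}\hat a_{jT}\,e_j,$$
where $\hat k_T$ is an arbitrary $\mathbb N$-valued random variable. Let $\mathcal F_0$ be the class of densities with finitely many nonzero $a_j$, and let $K(f)$ be the index of the last one. The other square-integrable densities form the class $\mathcal F_1$. Under $H$ we may define
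$$\sigma_j^2=\lim_{T\to\infty}T\operatorname{Var}\hat a_{jT}=2\int_0^\infty\operatorname{Cov}(e_j(X_0),e_j(X_u))\,du,\qquad \Sigma=\sum_{j\ge0}\sigma_j^2\in[0,\infty].$$

Finally, $X$ has a *square-integrable local time* if the following holds.

- **(L)** For each $T>0$ there is $\ell_T\in L^2(\mu\otimes P)$ such that, almost surely, $\int_0^T\varphi(X_t)\,dt=\int\varphi\,\ell_T\,d\mu$ for all measurable $\varphi\ge0$.

This is assumption $H_3$ of Bosq and Blanke. The local time estimator is then $f_{T,0}=\ell_T/T$.

## 3 Sums of nonnegative mixing variables

In this section $(Y_k,\ k\in\mathbb Z)$ is a strictly stationary nonnegative sequence, $m=\mathrm EY_1$ and $S_n=Y_1+\dots+Y_n$. The first statement limits the amount of variance that such a sequence can cancel in the long run.

**Proposition 3.1** *Let $(\alpha_k)$ be nonincreasing and summable. There is a sequence $\varepsilon_n\to0$, depending only on $(\alpha_k)$, with the following property. If $\alpha_Y(k)\le\alpha_k$ for $k\ge1$, $\mathrm EY_1^2<\infty$ and $n^{-1}\operatorname{Var}S_n\to\sigma^2<\infty$, then*
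$$\frac{\operatorname{Var}S_n}{n}\le\sigma^2+\varepsilon_n(\sigma^2+m^2),\qquad n\ge1.\tag{3.1}$$

Positivity is essential, as the differences of an i.i.d. sequence show. What matters for us is that the remainder involves the *square* of the mean, and no other norm of $Y_1$. This allows (3.1) to be summed over the cells of an arbitrarily fine partition of $E$.

The same method settles the central limit question for these sequences.

**Proposition 3.2** *Let $(\xi_k)$ be a strictly stationary integrable real sequence with $\sum\alpha_\xi(k)<\infty$, and take $Y_k=|\xi_k|$. The following are equivalent:*

*a) $(S_n-nm)/\sqrt n$ is bounded in probability;*

*b) $\mathrm E\xi_1^2<\infty$ and $\operatorname{Var}S_n=O(n)$.*

*When they hold, $n^{-1}\operatorname{Var}(\xi_1+\dots+\xi_n)$ has a finite limit $s^2\ge0$, and*
$$\Big(n^{-1/2}\sum_{1\le k\le nt}(\xi_k-\mathrm E\xi_k),\ 0\le t\le1\Big)\Rightarrow sW\quad\text{in }D[0,1],\tag{3.2}$$
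*where $W$ is a standard Brownian motion.*

For nonnegative sequences, b) is therefore necessary and sufficient for the central limit theorem with normalization $\sqrt n$. For signed sequences it is a sufficient condition.

Ibragimov (1962) proved the central limit theorem for bounded sequences with summable coefficients. Doukhan, Massart and Rio (1994) obtained (3.2) for square-integrable sequences satisfying
$$\sum_k\int_0^{\alpha_\xi(k)}Q^2(u)\,du<\infty,\tag{3.3}$$
where $Q$ is the inverse of $x\mapsto P(|\xi_1|>x)$. This is essentially optimal among conditions on the marginal law and the mixing rate alone (see also Bradley, 1997). Unless $\xi_1=0$, condition (3.3) implies $\sum\alpha_\xi(k)<\infty$, and it implies b) by Rio's covariance inequality (Rio, 2000, Chapter 1). So Proposition 3.2 contains their theorem. For Harris chains, necessary and sufficient conditions are known through regeneration (Chen, 1999).

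**Example 3.1** A strictly stationary, *pairwise independent* sequence with finite variance and $\sum\alpha_\xi(k)<\infty$ satisfies b), hence (3.2), whether or not (3.3) holds. Uncorrelatedness would not be enough: Herrndorf (1983) constructed orthonormal sequences, mixing arbitrarily fast, that violate the central limit theorem. Bradley (1989) gave a pairwise independent counterexample with a slower mixing rate.

## 4 Existence and risk of the local time estimator

We now answer the questions of the introduction.

**Proposition 4.1** *Suppose that $H$ holds.*

*1) If $\Sigma<\infty$, then (L) holds.*

*2) If (L) holds then, whether $\Sigma$ is finite or not,*
$$T\,\mathrm E\|f_{T,0}-f\|^2\xrightarrow[T\to\infty]{}\Sigma.\tag{4.1}$$

In particular, $\Sigma$ is the same for all bases satisfying (B). The limit in distribution requires no further assumption.

**Proposition 4.2** *Suppose that $H$ holds.*

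*1) If $\Sigma<\infty$, then $\sqrt T(f_{T,0}-f)\Rightarrow N$ in $L^2(\mu)$, where $N$ is a centred Gaussian variable with $\mathrm E\|N\|^2=\Sigma$.*

*2) If $\Sigma=\infty$ and (L) holds, then $\sqrt T\|f_{T,0}-f\|\to\infty$ in probability.*

Earlier work on $f_{T,0}$ for general mixing processes starts from conditions on local time or on the joint laws of the process (Bosq and Davydov, 1999; Bosq, 1998). The Hilbert space version of (3.3), due to Merlevède, Peligrad and Utev (1997), would require $\mathrm E\|\ell_1\|^2\ln_+\|\ell_1\|<\infty$ even at a geometric mixing rate. For scalar diffusions, necessary and sufficient conditions in the uniform norm are given by van der Vaart and van Zanten (2005).

Under faster mixing, the assumptions made by Bosq and Blanke turn out to be necessary. Let $\ell_{(k)}$ be the local time on $]k-1,k]$ and put $\chi_k=\mathrm E\langle\ell_{(1)}-f,\ell_{(k+1)}-f\rangle$. Their assumption $H_4$ is the convergence of $\sum\chi_k$.

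**Corollary 4.1** *Suppose that $H$ holds and $\int_0^\infty\alpha_X^{1/3}(u)\,du<\infty$. Then $\Sigma<\infty$ if and only if (L) holds and $\sum\chi_k$ converges. In that case the convergence is absolute and $\Sigma=\chi_0+2\sum_{k\ge1}\chi_k$.*

The next statement shows that (M) is the exact condition for both parts of Proposition 4.1.

**Proposition 4.3** *Let $E=\mathbb R$ with Lebesgue measure, and assume (B). Let $\theta:[0,\infty[\,\to\,]0,\infty[$ be nonincreasing and tend to $0$, with $\int_0^\infty\theta(u)\,du=\infty$. There are two processes satisfying (S), with standard normal marginal and $\alpha_X(u)\le8\theta(u)$ for $u\ge1$, for which the limits $\sigma_j^2=\lim T\operatorname{Var}\hat a_{jT}$ exist and are summable, and such that:*

*1) the first does not satisfy (L);*

*2) the second satisfies (L), but $T\,\mathrm E\|f_{T,0}-f\|^2\ge c\sqrt T$ for some $c>0$ and all large $T$.*

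## 5 Comparison with projection and kernel estimators

We begin with $\mathcal F_0$. Bosq and Blanke take for $\hat k_T$ the last index $j\le k_T$ such that $|\hat a_{jT}|\ge(\ln T\ln\ln T/T)^{1/2}$, where $k_T\to\infty$ and $k_T/T\to0$. For a geometrically mixing process and a uniformly bounded basis, their Proposition 3.2 gives $T\,\mathrm E\|\hat f_T-f\|^2\to\sum_{j\le K(f)}\sigma_j^2$. If $H$ and (L) also hold, (4.1) yields the exact gain:
$$T\big(\mathrm E\|f_{T,0}-f\|^2-\mathrm E\|\hat f_T-f\|^2\big)\to\sum_{j>K(f)}\sigma_j^2,\qquad f\in\mathcal F_0.$$
They noted that $\hat f_T$ is strictly better as soon as $\sigma_j^2>0$ for some $j>K(f)$. This condition is thus also necessary.

Over $\mathcal F_1$ the comparison is reversed, for every choice of the truncation index.

**Proposition 5.1** *If $H$ holds and $f\in\mathcal F_1$, every projection estimator satisfies*
$$\liminf_{T\to\infty}T\,\mathrm E\|\hat f_T-f\|^2\ge\Sigma.$$
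*If $\Sigma=\infty$, in particular if (L) fails, then $\sqrt T\|\hat f_T-f\|\to\infty$ in probability.*

So, for a process without square-integrable local time, the parametric rate on $\mathcal F_0$ cannot be extended to a single further density by any truncation rule.

Now let $E=\mathbb R^d$ with Lebesgue measure, and let $\kappa$ be a square-integrable probability density. Put $\kappa_h=h^{-d}\kappa(\cdot/h)$ and $f_T^\kappa=T^{-1}\int_0^T\kappa_{h_T}(\cdot-X_t)\,dt$.

**Proposition 5.2** *If $H$ holds then, for any deterministic bandwidth $h_T\to0$,*
$$T\,\mathrm E\|f_T^\kappa-\mathrm Ef_T^\kappa\|^2\to\Sigma.$$

Castellana and Leadbetter (1986) discovered that kernel estimators may have a variance of order $1/T$. Projection versions are due to Frenay (2001) and to Comte and Merlevède (2005). Partial converses appear in Bosq (1997, 1998), for Gaussian processes or under conditions on the joint densities at large lags.

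Proposition 5.2 gives the converse for the integrated variance under $H$ alone. If one kernel estimator has an integrated variance of order $1/T$, however slowly its bandwidth tends to zero, then local time exists and $f_{T,0}$ is asymptotically normal.

## 6 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. We often use the inequality $|\operatorname{Cov}(\zeta,\zeta')|\le b^2\alpha$, valid when each variable takes values in an interval of length $b$ and their mixing coefficient is at most $\alpha$.

### 6.1 Proof of Proposition 3.1

We compare blocks of lengths $n$ and $2n$, as Ibragimov (1975) did for $\rho$-mixing sequences. Here the block sums are truncated at a multiple of their mean, and positivity gives the truncation error a favourable sign.

For jointly stationary square-integrable sequences $\zeta=(\zeta_i)$ and $\zeta'=(\zeta_i')$, set
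$$q(\zeta,\zeta')=\operatorname{Cov}(\zeta_0,\ \zeta'_{-1}+\zeta'_0+\zeta'_1),\qquad q(\zeta)=q(\zeta,\zeta).$$
Put also $c_i(\zeta)=\operatorname{Cov}(\zeta_0,\zeta_i)$ and $\bar\zeta_i=\zeta_{2i}+\zeta_{2i+1}$. The form $q$ is symmetric, so $q(\zeta)-q(\zeta')=q(\zeta-\zeta',\zeta+\zeta')$. Direct expansion gives
$$\operatorname{Var}\bar\zeta_0=\operatorname{Var}\zeta_0+q(\zeta),\qquad q(\bar\zeta)=2q(\zeta)+4c_2(\zeta)+2c_3(\zeta).\tag{6.1}$$

We may suppose $m>0$. For $K\ge12$ define
$$S^{(n)}_i=\sum_{k=in+1}^{(i+1)n}Y_k,\qquad Z_i^{(n)}=\min(S_i^{(n)},Knm),\qquad R_i^{(n)}=S_i^{(n)}-Z_i^{(n)},$$
$$w_n=\frac{q(Z^{(n)})}{n},\qquad r_n=\mathrm ER_0^{(n)},\qquad d_n=2r_n-r_{2n},\qquad \rho_n=\sum_{j\ge0}r_{2^jn}.$$
Let $t_n=\sum_{k>n/2}\alpha_k$. Since $(\alpha_k)$ is nonincreasing,
$$\sum_{j\ge0}2^jn\,\alpha_{2^jn}\le2t_n,\qquad n\sum_{i\ge1}\alpha_{in}\le2t_n.\tag{6.2}$$
Moreover,
$$|c_i(Z^{(n)})|\le(Knm)^2\alpha_{(i-1)n},\qquad i\ge2.\tag{6.3}$$

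**Lemma 6.1** *Suppose only that $0<m<\infty$ and $\alpha_Y(k)\le\alpha_k$. Then, for all $n\ge1$, $d_n\ge0$ and*
$$w_{2n}\ge w_n+(K-6)m\,d_n-3K^2m^2n\alpha_n,\tag{6.4}$$
$$w_n\ge-4K^2m^2t_n,\tag{6.5}$$
$$(K-6)m\,\rho_n\le\liminf_{j\to\infty}w_{2^jn}+10K^2m^2t_n,\tag{6.6}$$
$$\mathrm E(R_0^{(n)})^2\le2Knm\,\rho_n.\tag{6.7}$$

*Proof of Lemma 6.1.* The sequence $\Delta=Z^{(2n)}-\bar Z^{(n)}$ is nonnegative and has mean $d_n$. We have
$$q(Z^{(2n)})-q(\bar Z^{(n)})=\operatorname{Cov}\Big(\Delta_0,\ \sum_{|i|\le1}\big(Z_i^{(2n)}+\bar Z_i^{(n)}\big)\Big).$$
The sum on the right has mean at most $12nm$. On $\{\Delta_0>0\}$ one of $S_0^{(n)},S_1^{(n)}$ exceeds $Knm$, so the sum is at least $2Knm$. The covariance is therefore at least $(2K-12)nm\,d_n$. Dividing by $2n$ and using (6.1) and (6.3) gives (6.4).

The asymptotic variance $q(Z^{(n)})+2\sum_{i\ge2}c_i(Z^{(n)})$ is nonnegative. With (6.2) and (6.3), this gives (6.5).

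The ergodic theorem yields $r_N/N\le\mathrm E|S_N/N-m|\to0$. By telescoping, $r_{2^jn}=\sum_{i\ge j}2^{j-i-1}d_{2^in}$, and hence $\rho_n\le\sum_{i\ge0}d_{2^in}$. Summing (6.4) over $n,2n,4n,\dots$ and using (6.2) and (6.5) gives (6.6).

Finally, $y\mapsto(y-x)_+$ is superadditive on $[0,\infty[$ for $x\ge0$. Thus $r_{2^jn}\ge2^j\,\mathrm E(S_n-2^jKnm)_+$, and
$$\mathrm E(R_0^{(n)})^2=2\int_{Knm}^\infty\mathrm E(S_n-x)_+\,dx\le2Knm\sum_{j\ge0}2^j\,\mathrm E(S_n-2^jKnm)_+\le2Knm\,\rho_n.\qquad\square$$

We return to the proposition. Put $v_n=\operatorname{Var}S_n$ and $u_n=q(S^{(n)})/n$. By (6.1), $v_{2n}=v_n+nu_n$, so $u_n\to\sigma^2$. The argument used for (6.4) also shows that
$$n(u_n-w_n)=\operatorname{Cov}\Big(R_0^{(n)},\ \sum_{|i|\le1}\big(S_i^{(n)}+Z_i^{(n)}\big)\Big)\ge(2K-6)nm\,r_n\ge0.$$
The lower limit in (6.6) is therefore at most $\sigma^2$.

Next, omitting the superscript $(n)$, write
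$$\operatorname{Cov}(S_0,S_i)=\operatorname{Cov}(Z_0,Z_i)+\operatorname{Cov}(Z_0,R_i)+\operatorname{Cov}(R_0,S_i).\tag{6.8}$$
By positivity each of the last two terms is at least $-nm\,r_n$. Hence (6.1) and (6.3) give
$$u_{2n}\ge u_n-3K^2m^2n\alpha_n-6m\,r_n.$$
Sum over $n,2n,4n,\dots$ and apply (6.6):
$$u_n\le\sigma^2+6K^2m^2t_n+6m\rho_n\le\Big(1+\frac{12}K\Big)\sigma^2+16K^2m^2t_n.$$
Since $u_n$ does not depend on $K$, we obtain $u_n\le\sigma^2+\delta_n(\sigma^2+m^2)$, where
$$\delta_n=\inf_{K\ge12}\max(12/K,\ 16K^2t_n)\downarrow0.$$

By homogeneity we may assume $\sigma^2+m^2=1$. Let $\varepsilon_n$ be the supremum of $(v_n/n-\sigma^2)_+$ over all sequences that satisfy the hypotheses and this normalization. Since $\operatorname{Cov}(Y_1,Y_2)\ge-m^2$, we have $v_1\le u_1+2m^2$. Consequently
$$\varepsilon_1\le\delta_1+2,\qquad\varepsilon_{2n}\le\tfrac12(\varepsilon_n+\delta_n).$$
Thus $(\varepsilon_{2^j})$ is bounded. The binary expansion of $n$ and Minkowski's inequality give
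$$\sqrt{v_n}\le\sum_{2^j\le n}\sqrt{v_{2^j}},\tag{6.9}$$
so $(\varepsilon_n)$ is bounded too. From $\sqrt{v_{2n+1}}\le\sqrt{v_{2n}}+\sqrt{v_1}$ we then get $\varepsilon_{2n+1}\le\varepsilon_{2n}+Cn^{-1/2}$. It follows that $\limsup\varepsilon_n\le\frac12\limsup\varepsilon_n$, hence $\varepsilon_n\to0$. □

### 6.2 Proof of Proposition 3.2

Chebyshev's inequality shows that b) implies a). Assume a) and $m>0$. We keep the notation of Section 6.1, with $K=12$ and $\alpha_k=\alpha_\xi(k)$, and we let $\mathbb D$ be the set of powers of $2$. Note that $n\alpha_n\to0$.

We use Rio's coupling (Rio, 2000, Chapter 5) in the following form. Suppose that $\zeta_1,\dots,\zeta_k$ take values in an interval of length $b$, and that the mixing coefficient between each $\zeta_i$ and its predecessors is at most $\alpha$. Then, on an enlarged space, there are independent variables $\zeta_i^*$, distributed as the $\zeta_i$, with $\mathrm E|\zeta_i-\zeta_i^*|\le2b\alpha$.

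*Step 1: $(w_n)$ is bounded on $\mathbb D$.* Suppose not. By (6.4), $w_n\le w_p+C$ whenever $n\le p$ in $\mathbb D$. Hence $w_p\to\infty$ along $\mathbb D$.

Put $z_n=\operatorname{Var}Z_0^{(n)}/n$. By (6.1),
$$2nz_{2n}=n(z_n+w_n)+\operatorname{Cov}\big(\Delta_0,Z_0^{(2n)}+\bar Z_0^{(n)}\big)\le n(z_n+w_n)+48nm\,d_n.$$
With (6.4) and (6.5), this gives $z_{2n}\le\frac12z_n+4w_{2n}+C$, and so $z_p\le8w_p+C$. On the other hand, $Z_0^{(p)}/p$ is bounded and tends to $m$ in probability, so $w_p\le3z_p=o(p)$. Therefore $k=\lfloor p/w_p\rfloor$ satisfies $k\to\infty$ and $k=o(p)$. Set
$$M_p=\frac1p\sum_{i=0}^{2k-1}\big(Z_i^{(p)}-\mathrm EZ_i^{(p)}\big).$$
By (6.2) and (6.3),
$$\operatorname{Var}M_p=\frac{2kw_p}p+O\Big(\frac{z_p}p\Big)+O\Big(\frac{kt_p}p\Big)\to2.\tag{6.10}$$

We claim that $(M_p^2)$ is uniformly integrable. Let $M'_p$ be the part of $M_p$ with even indices, and let $M_p^*$ be its coupled version. Then $\mathrm E|M_p'-M_p^*|\le Ck\alpha_p\to0$, and $\mathrm EM_p'^2-\mathrm EM_p^{*2}\to0$ by (6.3). The summands of $M_p^*$ are independent, centred and uniformly bounded, with total variance $kz_p/p\le C$. So $M_p^*$ is bounded in $L^4$.

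The negative part of $M_p'^2-M_p^{*2}$ is dominated by $M_p^{*2}$ and tends to $0$ in probability, hence in $L^1$. The mean of this difference also tends to $0$, so the difference tends to $0$ in $L^1$. Thus $(M_p'^2)$ is uniformly integrable. The odd indices are treated in the same way, and the claim follows.

Next let $F_i=\{S_i^{(p)}>12pm\}$ and $\beta_p=P(F_0)$, so that $\beta_p\to0$. We show that $k\beta_p\to0$. Otherwise, along a subsequence, there are integers $h\le k$ with $h\beta_p\to c\in\,]0,\infty[$. Put $N=2hp=o(p^2)$. By a),
$$\eta_p:=\max_{n\le N}P(|S_n-nm|>pm)\to0.$$

Fix $0\le i<2h$. Split $S_N-Nm$ into three centred sums, over the blocks of index at most $i-2$, those of index at least $i+2$, and the remaining ones. On $F_i$ the third sum is at least $9pm$. So $S_N-Nm>pm$ on $F_i$, unless one of the first two sums is below $-pm$. It follows that
$$P\Big(\bigcup_{i<2h}F_i\Big)\le\eta_p+4h(\beta_p\eta_p+\alpha_p)\to0.$$
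But the even indices alone show that this probability is at least $1-(1-\beta_p)^h-h\alpha_p$, which tends to $1-e^{-c}>0$. Hence $k\beta_p\to0$.

With probability tending to $1$, no block of $M_p$ is therefore truncated. Since $\sqrt{kp}=o(p)$, a) shows that $M_p-b_p\to0$ in probability for some constants $b_p$. These are bounded because $(M_p)$ is tight. Uniform integrability now gives $\operatorname{Var}M_p\to0$, which contradicts (6.10).

*Step 2: variances.* By Step 1, (6.6) and (6.7),
$$\sum_{n\in\mathbb D}r_n<\infty,\qquad\mathrm E\xi_1^2<\infty,\qquad\mathrm E(R_0^{(n)})^2=o(n)\ \text{ along }\mathbb D.\tag{6.11}$$
Let $U_i^{(n)}$ be the block sums of $(\xi_k)$, and let $V_i^{(n)}$ be the point of $[-Knm,Knm]$ nearest to $U_i^{(n)}$. Then $|U_i^{(n)}-V_i^{(n)}|\le R_i^{(n)}$, so $\mathrm E|V_0^{(2n)}-\bar V_0^{(n)}|\le r_{2n}+2r_n\le4r_n$. By (6.1),
$$\Big|\frac{q(V^{(2n)})}{2n}-\frac{q(V^{(n)})}n\Big|\le C(n\alpha_n+r_n).$$
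The right side is summable over $\mathbb D$, so $q(V^{(n)})/n$ has a finite limit $s^2$ along $\mathbb D$. Moreover,
$$|q(U^{(n)})-q(V^{(n)})|\le C\big(nr_n+\mathrm E(R_0^{(n)})^2\big)=o(n).$$
The recursion $\operatorname{Var}U_0^{(2n)}=\operatorname{Var}U_0^{(n)}+q(U^{(n)})$ and (6.11) then give
$$n^{-1}\operatorname{Var}U_0^{(n)}\to s^2,\qquad n^{-1}\operatorname{Var}V_0^{(n)}\to s^2\quad\text{along }\mathbb D.\tag{6.12}$$
Applying this to $(|\xi_k|)$ and using (6.9) proves b).

*Step 3: invariance principle.* We have $n\alpha_n+\rho_n\to0$ along $\mathbb D$. We can therefore choose $g=g_N$ and $p=p_N$ in $\mathbb D$, tending to infinity, such that
$$g=o(p),\qquad p=o(\sqrt N),\qquad\frac{\sqrt N}g\,(g\alpha_g+\rho_g)\to0.$$
Cover $\{1,\dots,N\}$ by $k=\lceil N/(p+g)\rceil$ pairs of consecutive blocks, of lengths $p$ and $g$.

Replace each block sum $U$ by its truncation $V$. The sum of the absolute errors has mean at most $k(r_p+r_g)=o(\sqrt N)$. Then couple the long blocks with independent variables, and do the same separately for the short blocks. The sum of the absolute errors has mean $O(N\alpha_g)=o(\sqrt N)$.

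Centred partial sums inside a block are bounded by $(K+1)pm$ plus the sum of all the remainders $R$, which is $o_P(\sqrt N)$. The independent short blocks have total variance $O(kg)=o(N)$, so they are negligible by Kolmogorov's inequality. The independent long blocks are identically distributed and bounded by $Kpm=o(\sqrt N)$. By (6.12) their total variance is $Ns^2+o(N)$. The invariance principle for independent arrays under Lindeberg's condition (Prokhorov, 1956) gives (3.2); if $s=0$, Kolmogorov's inequality suffices.

*Step 4: variances along all integers.* Put $\zeta_n=(U_0^{(n)}-\mathrm EU_0^{(n)})/\sqrt n$. By (3.2) and (6.12), $(\zeta_n^2,\ n\in\mathbb D)$ is uniformly integrable. By binary expansion, any $\zeta_n$ is a combination of shifted copies of the $\zeta_{2^j}$, with nonnegative weights of sum at most $2+\sqrt2$. By convexity the whole sequence $(\zeta_n^2)$ is uniformly integrable, and so $\mathrm E\zeta_n^2\to s^2$. □

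### 6.3 Proof of Proposition 4.1

For bounded $\varphi\in L^2(\mu)$ we have
$$|\operatorname{Cov}(\varphi(X_0),\varphi(X_u))|\le\min\big(4\|\varphi\|_\infty^2\alpha_X(u),\ \|\varphi\|_\infty\|\varphi\|\,\|f\|\big).$$
Hence $\sigma^2(\varphi)=\lim T\operatorname{Var}\mu_T(\varphi)$ exists and is a nonnegative quadratic form. By dominated convergence,
$$\sup_{T>0}T\operatorname{Var}\mu_T(\varphi)\to0\quad\text{as }\|\varphi\|\to0\text{ with }\|\varphi\|_\infty\text{ bounded}.\tag{6.13}$$

Suppose $\Sigma<\infty$. The matrix of this form in the basis $(e_j)$ defines a nonnegative operator $\Gamma$ of trace $\Sigma$. By (B) and (6.13), $\sigma^2(\mathbf 1_A)=\langle\Gamma\mathbf 1_A,\mathbf 1_A\rangle$ whenever $\mu(A)<\infty$.

Choose a refining sequence $(\mathcal P_r)$ of countable partitions of $E$ into sets of finite measure, whose union generates $\mathcal B$. Almost surely the process spends zero time in the $\mu$-null cells, which we omit from the sums below. Let $\Pi_r$ be the orthogonal projector onto the closed span of $(\mathbf 1_A,\ A\in\mathcal P_r)$. Then $\Pi_r$ tends strongly to the identity. Since the functions $\mathbf 1_A/\sqrt{\mu(A)}$ are orthonormal,
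$$\sum_{A\in\mathcal P_r}\frac{\sigma^2(\mathbf 1_A)}{\mu(A)}\le\Sigma,\qquad\sum_{A\in\mathcal P_r}\frac{P(X_0\in A)^2}{\mu(A)}\le\|f\|^2.$$

Put $\ell_T^{(r)}=\sum_{A\in\mathcal P_r}T\mu_T(\mathbf 1_A)\mathbf 1_A/\mu(A)$. For each cell $A$, apply Proposition 3.1 to $Y_k=\int_{k-1}^k\mathbf 1_A(X_t)\,dt$, with $\alpha_k=\alpha_X(k-1)$. Dividing by $\mu(A)$ and summing over the cells, we get
$$\frac1n\,\mathrm E\|\ell_n^{(r)}-n\Pi_rf\|^2\le\Sigma+\varepsilon_n(\Sigma+\|f\|^2)\quad\text{for all }n\text{ and }r.\tag{6.14}$$

Since $0\le\ell_T^{(r)}\le\ell_n^{(r)}$ for $T\le n$, the sequence $(\ell_T^{(r)})_r$ is bounded in $L^2(\mu\otimes P)$ for each $T$. Its increments are orthogonal, because $\Pi_r\ell_T^{(r+1)}=\ell_T^{(r)}$. It therefore converges to some $\ell_T\ge0$ with $\Pi_r\ell_T=\ell_T^{(r)}$. Almost surely, the measure $\ell_T\,d\mu$ and the occupation measure agree on every cell of every $\mathcal P_r$, hence on $\mathcal B$. This proves 1).

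Letting $r\to\infty$ in (6.14) gives $\limsup n\,\mathrm E\|f_{n,0}-f\|^2\le\Sigma$. This extends to real $T$, since $0\le\ell_T-\ell_n\le\ell_{(n+1)}$ for $n=\lfloor T\rfloor$. Conversely, under (L), Parseval's identity gives $T\,\mathrm E\|f_{T,0}-f\|^2=\sum_jT\operatorname{Var}\hat a_{jT}$. Fatou's lemma yields (1.1), whether $\Sigma$ is finite or not. This proves 2). □

### 6.4 Proof of Proposition 4.2

Bounded sequences with summable mixing coefficients satisfy b). Applying Proposition 3.2 to integrals over unit intervals, and using the Cramér–Wold device, we obtain for each $J$
$$N_{T,J}:=\sqrt T\sum_{j\le J}(\hat a_{jT}-a_j)e_j\Rightarrow N_J,\tag{6.15}$$
where $N_J$ is centred Gaussian and $\mathrm E\|N_J\|^2=\Sigma_J:=\sum_{j\le J}\sigma_j^2$.

If $\Sigma<\infty$, (4.1) gives
$$\lim_{T\to\infty}\mathrm E\big\|\sqrt T(f_{T,0}-f)-N_{T,J}\big\|^2=\Sigma-\Sigma_J,$$
which tends to $0$ as $J\to\infty$. Also $N_J$ converges in law to the centred Gaussian variable $N$ with covariance $\Gamma$. This proves 1).

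Suppose $\Sigma=\infty$, and let $\lambda_i$ be the eigenvalues of the covariance of $N_J$. For every $x>0$,
$$P(\|N_J\|^2\le x)\le e^{x/2}\prod_i(1+\lambda_i)^{-1/2}\le e^{x/2}(1+\Sigma_J)^{-1/2}\xrightarrow[J\to\infty]{}0.\tag{6.16}$$
Since $\sqrt T\|f_{T,0}-f\|\ge\|N_{T,J}\|$, 2) follows. □

### 6.5 Proof of Corollary 4.1

By Proposition 4.1 we may assume (L). Let $Y,Y'\ge0$ be bounded and identically distributed, with mixing coefficient at most $\alpha>0$. Truncate them at a level $b$ as in (6.8), and use $(y-b)_+\le y^2/(4b)$. This gives
$$\operatorname{Cov}(Y,Y')\ge-b^2\alpha-\frac{\mathrm EY\,\mathrm EY^2}{2b}.$$
The choice $b=(\mathrm EY^2)^{1/2}\alpha^{-1/3}$ yields $\operatorname{Cov}(Y,Y')\ge-\frac32\alpha^{1/3}\mathrm EY^2$, which is also true for $\alpha=0$.

Apply this to the occupation times of each cell $A\in\mathcal P_r$, divide by $\mu(A)$, sum, and let $r\to\infty$. We obtain
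$$\chi_k\ge-\tfrac32\,\alpha_X^{1/3}(k-1)\,\mathrm E\|\ell_1\|^2,\qquad k\ge1.$$
The negative parts of the $\chi_k$ are thus summable. Consequently
$$n\,\mathrm E\|f_{n,0}-f\|^2=\chi_0+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\chi_k\to\chi_0+2\sum_{k\ge1}\chi_k,$$
where the last series either converges absolutely or diverges to $+\infty$. By (4.1) the limit is $\Sigma$. □

### 6.6 Proof of Proposition 4.3

*Construction.* Since $\theta$ is not integrable, $\sum_k2^k\big(\theta(2^{k+2})-\theta(2^{k+3})\big)=\infty$. By decreasing the terms of this series, choose numbers $p_k$, $k\ge10$, such that
$$0\le p_k\le\theta(2^{k+2})-\theta(2^{k+3}),\qquad b_k:=2^kp_k\le1,\qquad b_k\to0,\qquad\sum b_k=\infty.$$
Put $s_k=1+\sum_{10\le i\le k}b_i$. Take $\tau_k=1$ for the first process. For the second, let $\tau_k$ be the largest power of $2$ not exceeding $s_k^2$. In both cases $\tau_k\le k^2\le2^k/8$.

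Independently for each $k$, place intervals $]s,s+2^k[$ on the line, with left ends forming a Poisson process of intensity $2^{-k}p_k$. Keep an interval if it meets no other interval of equal or greater length; this is a thinning of Matérn type. The kept intervals are disjoint, and we call their union $\Xi$. A given interval is kept with probability at least $\exp(-2\sum p_i)\ge1/2$. So the kept intervals of length $2^k$ have an intensity between $2^{-k-1}p_k$ and $2^{-k}p_k$.

Let $X_t^0=W_t-W_{t-1}$, where $W$ is an independent two-sided Brownian motion. Since $X_t^0-X_s^0$ is Gaussian with variance $2\min(|t-s|,1)$,
$$\sup_{\varepsilon>0}\ \varepsilon^{-1}\iint_{[0,T]^2}P(|X^0_t-X^0_s|\le\varepsilon)\,ds\,dt<\infty.$$
Hence $X^0$ has a square-integrable local time $\ell^0$ (Geman and Horowitz, 1980).

Put $X_t=X_t^0$ outside $\Xi$. On a kept interval $]s,s+2^k[$ put
$$X_{s+v}=\Phi^{-1}\Big(2^{-k}\tau_k\big(\lfloor v/\tau_k\rfloor+\{v\}\big)\Big),\qquad0<v<2^k.$$
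Here $\Phi$ is the standard normal distribution function, $\{v\}$ is the fractional part of $v$, and $\Phi^{-1}(0):=0$. The path thus visits $2^k/\tau_k$ cells of equal Gaussian measure in turn, and sweeps each of them $\tau_k$ times. Its empirical distribution over the interval is exactly standard normal. Hence $X$ satisfies (S) with $f=\Phi'$.

*Mixing.* Let $u\ge1$. Rebuild $(X_t,\ t\le0)$ using only the intervals contained in $]-\infty,u/2]$. Nothing changes unless some interval $I$ has its right end beyond $u/2$ and its left end below $|I|$. Such an interval has $|I|>u/4$, and its left end lies in $]-|I|,|I|[$. The probability that one exists is at most $2\sum_{2^{k+2}>u}p_k\le2\theta(u)$.

Rebuild $(X_t,\ t\ge u)$ symmetrically from the intervals contained in $[u/2,\infty[$. The two rebuilt processes are independent, so $\alpha_X(u)\le8\theta(u)$.

*Asymptotic variances.* A complete kept interval contributes nothing to the integral of $e_j(X_t)-a_j$. Therefore
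$$T(\hat a_{jT}-a_j)=\int_0^T\mathbf 1_{\{t\notin\Xi\}}\big(e_j(X_t^0)-a_j\big)\,dt+D_T,$$
where $D_T$ comes from the kept intervals containing $0$ or $T$. Since $b_k\to0$,
$$\mathrm ED_T^2\le C\|e_j\|_\infty^2\sum_kp_k\min(2^k,T)^2=o(T).$$
It follows that
$$\sigma_j^2=2\int_0^1P(0\notin\Xi,\ u\notin\Xi)\operatorname{Cov}\big(e_j(X_0^0),e_j(X_u^0)\big)\,du.$$
These covariances are nonnegative by Mehler's formula, so $\sigma_j^2$ is at most the corresponding quantity for $X^0$. By $1$-dependence, the latter is at most $3\operatorname{Var}\int_0^1e_j(X_t^0)\,dt$. Hence $\sum\sigma_j^2\le3\,\mathrm E\|\ell_1^0\|^2<\infty$.

*Local time.* The occupation measure of $X$ is absolutely continuous. At most two kept intervals meet $[0,1]$. One of length $2^k$ does so with probability at most $2p_k$, and it contributes to $\ell_1$ a function bounded by $2^k/\tau_k$ with integral at most $1$. So
$$\mathrm E\|\ell_1\|^2\le C\Big(1+\sum_kb_k/\tau_k\Big).$$
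For the second process this is finite, since $b_k/\tau_k\le2b_k/s_k^2$. Thus (L) holds.

For a lower bound, take $k$ with $\tau_k\le T\le2^k/6$. With probability at least $p_k/8$, $[0,T]$ lies in the middle half of a kept interval of length $2^k$. These events are disjoint for different $k$.

On such an event, $\Phi(X_t)$ remains during $[0,T]$ in a subinterval of $[1/8,7/8]$ of length at most $3T2^{-k}\le1/2$. So the path stays in an interval $I$ with $|I|\le CT2^{-k}$ and $\int_If\le1/2$. The Cauchy–Schwarz inequality gives $\|f_{T,0}-f\|^2\ge1/(4|I|)$. Therefore
$$T\,\mathrm E\|f_{T,0}-f\|^2\ge c\sum_{k:\ \tau_k\le T\le2^k/6}b_k.$$
For the first process the sum is infinite for every $T\ge1$, so (L) fails. For the second it is at least $\sqrt T-2-\log_2(6T)$. □

### 6.7 Proof of Proposition 5.1

Distinguishing the cases $\hat k_T\ge J$ and $\hat k_T<J$, we have
$$T\|\hat f_T-f\|^2\ge\min\Big(\|N_{T,J}\|^2,\ T\sum_{j\ge J}a_j^2\Big).$$
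Since $f\in\mathcal F_1$, the second term tends to infinity. By (6.15), the right side converges in law to $\|N_J\|^2$. Fatou's lemma gives $\liminf T\,\mathrm E\|\hat f_T-f\|^2\ge\Sigma_J$ for every $J$. The last assertion follows from (6.16) and Proposition 4.1. □

### 6.8 Proof of Proposition 5.2

We have $\langle f_T^\kappa,e_j\rangle=\mu_T(\check\kappa_{h_T}*e_j)$, where $\check\kappa(x)=\kappa(-x)$. The functions $\check\kappa_{h_T}*e_j-e_j$ are bounded by $2\|e_j\|_\infty$ and tend to $0$ in $L^2$. By (6.13), $T\operatorname{Var}\langle f_T^\kappa,e_j\rangle\to\sigma_j^2$. Parseval's identity and Fatou's lemma show that the lower limit is at least $\Sigma$.

If $\Sigma<\infty$, then (L) holds and $f_T^\kappa-\mathrm Ef_T^\kappa=\kappa_{h_T}*(f_{T,0}-f)$. Young's inequality and (4.1) show that the upper limit is at most $\Sigma$. □
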